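# Algebraic Monge Paths over Semistrict Semigroups, with a Linear-Time Algorithm for Strict Bottleneck Monge Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker, Larmore, and Park showed that a shortest $k$-edge path in an $n$-vertex complete acyclic graph with algebraic Monge costs can be found with $O(kn)$ operations, provided the ordered semigroup of costs is strictly compatible. We replace this restriction by a weaker one, *semistrictness*, which covers sum, bottleneck and time-cost objectives alike. Every semistrict semigroup splits into a chain of strictly compatible grades. Given the positions of the row and column minima of the cost array and a way to compare grades, we find the path with $O(n\lg(1+\min\{k,n-k\}))$ operations, by a linear-time reduction to the recent algorithm of Chi and Lian for sums. For the bottleneck objective we need only $O(n)$ deterministic time. In particular, the bottleneck $k$-edge problem with strict bottleneck Monge costs is solved in optimal linear time with no further assumption, improving the bounds $O(kn)$ and $O(n^{3/2}\lg^2 n)$. Without the minima, $\Omega(n^2)$ costs may have to be read. The same holds, even with the minima, over every naturally ordered monoid that is not semistrict.

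## 1 Introduction

Let $(H,*,\preceq)$ be a totally ordered commutative semigroup, so that $x\preceq y$ implies $z*x\preceq z*y$. Let $G$ be the graph on the vertices $1,\dots,n$, where $n\ge2$, with an edge $(i,j)$ of cost $c[i,j]\in H$ for every $i<j$. Each entry of the array $C=\{c[i,j]\}$ can be read in constant time. The cost of a path is the composition of its edge costs. The *$k$-edge problem*, for $1\le k<n$, asks for a cheapest path from $1$ to $n$ with exactly $k$ edges. The *unrestricted problem* allows any number of edges. We call $C$ *algebraic Monge* if

$$c[i,j]*c[i',j']\;\preceq\;c[i,j']*c[i',j]\qquad\text{for all } i\le i'<j\le j'. \tag{1}$$

When $*$ is $\max$, we call $C$ *bottleneck Monge*. It is *strict bottleneck Monge* if, in addition, equality in (1) implies $\min\{c[i,j],c[i',j']\}\le\min\{c[i,j'],c[i',j]\}$. For background on algebraic objectives see Burkard and Zimmermann [5].

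For real costs under addition, the unrestricted problem takes $O(n)$ time [14]. The $k$-edge problem takes $O(kn)$ time by matrix searching [1]. Faster algorithms were given by Aggarwal, Schieber, and Tokuyama [2], Schieber [16], and Wan [18]. Recently Chi and Lian [6] reached $O(n\lg(1+\min\{k,n-k\}))$.

The algebraic problems were studied by Bein, Brucker, Larmore, and Park [3]. Their main theorem solves the $k$-edge problem with $O(kn)$ operations when $H$ is *strictly compatible*, that is, when $x\prec y$ implies $z*x\prec z*y$ for every $z$. This excludes $\max$, which they treat separately under the strict bottleneck Monge property. There they obtain $O(kn)$ and $O(n^{3/2}\lg^2n)$ time, and $O(n\lg^2 n)$ time for bitonic arrays. One could also run the algorithm of [6] on their semigroup of sorted tuples. That keeps a logarithmic factor, and each operation then acts on a whole tuple. A linear bound is known for bottleneck costs that grow with the interval $[i,j]$, by Frederickson's path-partitioning algorithm [10, 11] (see also [9]).

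In this paper we require strictness only of small multipliers. We call $H$ *semistrict* if

$$z\preceq x\prec y\quad\text{implies}\quad z*x\prec z*y. \tag{2}$$

Every strictly compatible semigroup satisfies (2), and so does $\max$. We show that (2) holds exactly when $H$ splits into a chain of strictly compatible *grades*. We say that $C$ has *located minima* if the position of one minimum in each row and in each column is given. Our results are as follows.

* For bottleneck Monge costs with located minima, the $k$-edge problem can be solved in $O(n)$ time for every $k$ (Theorem 4.3).
* For algebraic Monge costs with located minima over any semistrict semigroup, the $k$-edge problem takes $O(n\lg(1+\min\{k,n-k\}))$ operations and the unrestricted problem takes $O(n)$. Comparing two grades counts as one operation (Theorem 5.2).
* If the minima are not located, or if $H$ is a naturally ordered monoid that violates (2), then $\Omega(n^2)$ entries may have to be read, even for $k=3$ (Theorem 6.1).

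In both settings of [3], the minima can be located in linear time and grades are trivial to compare. So our bounds hold there with no added assumption. For real sums we do not improve on [6], whose algorithm we use as a subroutine.

Section 2 describes semistrict semigroups. Section 3 computes bottleneck distances, and Section 4 gives the linear-time $k$-edge algorithm. Section 5 derives the general theorem from it. Section 6 proves the lower bounds, and Section 7 gives an application to paragraph formation. All our algorithms are deterministic.

## 2 Semistrict Semigroups

A *grading* of $H$ is a map $\lambda$ from $H$ to a totally ordered set such that

* (G1) $x\preceq y$ implies $\lambda(x)\le\lambda(y)$;
* (G2) $\lambda(x*y)=\max\{\lambda(x),\lambda(y)\}$;
* (G3) the elements of any one grade form a strictly compatible semigroup.

A strictly compatible semigroup is graded by a constant map, and $\max$ is graded by the identity. The semigroup $(\mathbb R\cup\{+\infty\},+)$, which models forbidden edges, has two grades. The *time-cost* semigroup consists of real pairs $(t,a)$ with $a\ge0$, ordered lexicographically. Its composition returns the pair with the larger $t$, and adds the second coordinates when the first ones agree. It is graded by $t$.

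Decompositions of this kind go back to Clifford's ordinal sums [7]. The next lemma identifies the semigroups that have a grading.

**Lemma 2.1.** *$H$ has a grading if and only if it is semistrict.*

*Proof.* Let $\lambda$ be a grading and let $z\preceq x\prec y$. It suffices to show that $z*x\ne z*y$. If $\lambda(x)<\lambda(y)$, these two products have different grades. Otherwise $x$, $y$ and $z*x$ have the same grade. Then $(z*x)*x\prec(z*x)*y=(z*y)*x$, so again $z*x\ne z*y$.

Conversely, assume (2) and put $K(z)=\{(x,y): z*x=z*y\}$. This relation is symmetric, so we need only consider pairs with $x\preceq y$.

First, $z\preceq z'$ implies $K(z)\subseteq K(z')$. For suppose $z*x=z*y$ but $z'*x\prec z'*y$. Since $z*x\preceq z'*x$, condition (2) gives

$$(z*x)*(z'*x)\prec(z*x)*(z'*y)=(z*y)*(z'*x),$$

although the two ends are equal.

Second, $K(z*z)\subseteq K(z)$. For if $z*x\prec z*y$, then (2) gives $(z*x)*(z*x)\prec(z*x)*(z*y)$, and hence $z*z*x\ne z*z*y$.

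Thus the sets $K(z)$ are totally ordered by inclusion, and $\lambda=K$ satisfies (G1). For $z\preceq z'$ we have

$$K(z')\subseteq K(z*z')\subseteq K(z'*z')\subseteq K(z'),$$

which is (G2). Finally, let $x\prec y$ and $K(z)=K(x)$. By (2), $(x,y)\notin K(x)$, so $z*x\prec z*y$. This gives (G3). ∎

The *reversal* of $C$ has entries $c[n+1-j,\,n+1-i]$. Reversal preserves all the Monge properties above and exchanges rows with columns. The following lemma is implicit in [3].

**Lemma 2.2.** *If $C$ is algebraic Monge over a strictly compatible semigroup, or is strict bottleneck Monge, then its minima can be located with $O(n)$ operations.*

*Proof.* In both cases, for $i<i'<j<j'$, the inequality $c[i',j]\prec c[i,j]$ implies $c[i',j']\prec c[i,j']$ [3, Lemmas 2.1 and 3.1]. Treat the missing entries $i\ge j$ as larger than all others and increasing with $i$. The implication then holds for all $i<i'$ and $j<j'$, so the SMAWK algorithm [1] finds the column minima. Reversal gives the row minima. ∎

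## 3 An Algorithm for Bottleneck Distances

In this section and the next, $C$ is bottleneck Monge with located minima. Its entries come from a totally ordered set, to which we adjoin new extreme elements $\pm\infty$. Entries are only compared, at unit cost.

Let $G_T$ be the subgraph of edges of cost at most $T$. By (1), if $G_T$ contains an edge $(i,j')$ and an edge $(i',j)$ nested inside it, then it contains $(i,j)$ and $(i',j')$.

**Lemma 3.1.** *Let $i<j_1\le j\le j_2$. If $G_T$ contains $(i,j_1)$, $(i,j_2)$ and some edge $(i',j)$, then it contains $(i,j)$.*

*Proof.* If $i'\ge i$, then $(i',j)$ is nested in $(i,j_2)$. Otherwise $(i,j_1)$ is nested in $(i',j)$. ∎

Our arrays need not be totally monotone, so the on-line matrix searching of [14] is not available. The next lemma takes its place.

**Lemma 3.2.** *Let $d(1),\dots,d(n-1)$ be arbitrary values, and put $A[i,j]=\max\{d(i),c[i,j]\}$ for $i<j$. A minimum of each of the columns $2,\dots,n$ of $A$ can be found, in this order, in $O(n)$ total time. The value $d(j)$ is not needed until column $j$ is finished.*

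*Proof.* Let $r(i)$ and $s(j)$ be the minimum values in row $i$ and column $j$ of $C$. Let $\rho(i)$ be a column in which $r(i)$ is attained.

*Making $\rho$ nondecreasing.* We pool adjacent violators, as in isotonic regression. Scan the rows, keeping a stack of groups of consecutive rows. Each group records a common value of $\rho$ and its least value of $r$. Push each new row as a group. Suppose the top group $Y$ has column $y$ and the group $X$ below it has column $x>y$. For $i\in X$ and $i'\in Y$ we have $i<i'<y<x$, so

$$\max\{c[i,y],c[i',x]\}\le\max\{r(i),r(i')\}.$$

Hence the column of a group containing the least $r$ in $X\cup Y$ is a position of the minimum for every row of both groups. Merge them with that column, and repeat until the columns are in order. This takes $O(n)$ time overall.

*Three inequalities.* The array $A$ is bottleneck Monge. Put $\beta(i)=A[i,\rho(i)]$, so that $A[i,j]\ge\max\{\beta(i),s(j)\}$. We have

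$$A[i',j]\le\max\{A[i,j],\beta(i')\}\qquad\text{if } i\le i' \text{ and } \rho(i')\le j, \tag{3}$$

$$A[i,j]\le\max\{A[i',j],\beta(i)\}\qquad\text{if } i\le i'<j\le\rho(i), \tag{4}$$

$$A[i,j]\le\max\{A[i,j'],s(j)\}\qquad\text{if } \rho(i)\le j\le j'. \tag{5}$$

The first two are instances of (1) for $A$. For (5), let $T$ be its right side and apply Lemma 3.1 to the columns $\rho(i)\le j\le j'$.

At column $j$, call a row $i<j$ *old* if $\rho(i)\le j$, and *young* otherwise. The old rows form a prefix that grows with $j$. Say that row $q$ *dominates* row $i$ if $A[q,j']\le A[i,j']$ for all $j'\ge j$. We find the best old row and the best young row separately.

*Old rows.* Keep a double-ended queue of old rows, increasing in both index and $\beta$, such that every old row is dominated by a row in the queue. When $i'$ becomes old, delete from the back all rows $i$ with $\beta(i)\ge\beta(i')$, and append $i'$. By (3), $i'$ dominates the deleted rows.

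Next, while the first two rows $p<q$ satisfy $A[p,j]>\max\{s(j),\beta(q)\}$, delete $p$. For $j'\ge j$, inequality (5) gives $A[p,j']\ge A[p,j]>\beta(q)$, so $q$ dominates $p$ by (3). When the deletions stop, every other row $i$ of the queue has $A[i,j]\ge\max\{s(j),\beta(q)\}\ge A[p,j]$. Thus the first row is a best old row.

*Young rows.* Keep a pointer $p$, initially $1$, to a row that dominates all young rows before it. If there are young rows and $p$ is old, advance $p$ to the first young row. Let $q$ be the first row with $p<q<j$ and $\beta(q)<\beta(p)$. By (4), $A[p,j]\le A[i,j]$ for $p\le i<q$. There are three cases.

1. There is no such $q$. Then the same bound holds for $p\le i<j$, and $p$ is a best young row.
2. $A[q,j]\ge A[p,j]$. Then $A[q,j]>\beta(q)$, so (4) gives $A[i,j]\ge A[q,j]$ for $q\le i<j$. Again $p$ is a best young row.
3. $A[q,j]<A[p,j]$. For $p\le i<q$ and $j'\ge j$ we have $\max\{A[i,j],A[q,j']\}\le\max\{A[i,j'],A[q,j]\}$. Since $A[i,j]>A[q,j]$, the right side equals $A[i,j']$. So $q$ dominates all these rows. Set $p=q$ and repeat.

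Each row enters the queue once, and the pointer only advances. The links from each row to the next row of smaller $\beta$ are maintained by the usual stack as the values $\beta$ become known. The total time is $O(n)$. ∎

**Theorem 3.3.** *For bottleneck Monge costs with located minima, bottleneck shortest-path trees from vertex $1$ and to vertex $n$ can be computed in $O(n)$ time.*

*Proof.* Apply Lemma 3.2 with $d(1)=-\infty$ and with $d(j)$ equal to the minimum of column $j$ of $A$. Then do the same for the reversal. ∎

Let $h(v)$ be the larger of the bottleneck distances from $1$ to $v$ and from $v$ to $n$. It is an entry of $C$. For $v<n$, let $\sigma(v)$ be the successor of $v$ in the tree to $n$.

Given $T$, call $v$ *live* if $h(v)\le T$, that is, if $v$ lies on a path from $1$ to $n$ in $G_T$. If any vertex is live, then $1$ and $n$ are. If $u<n$ is live, then $\sigma(u)$ is live and $(u,\sigma(u))\in G_T$. Let $a(u)$ and $b(u)$ be the first and last live vertices $v$ with $(u,v)\in G_T$. Thus $a(u)\le\sigma(u)\le b(u)$.

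Part (i) of the next lemma is a form of the staircase structure of bottleneck Monge matrices (see [13]). That the attainable edge counts form an interval was observed in [3, Lemma 4.2].

**Lemma 3.4.** *Suppose vertex $1$ is live. Let $\kappa_a$ and $\kappa_b$ be the numbers of steps in which iteration of $a$ and of $b$ leads from $1$ to $n$.*

*(i) For live $u<v$, the edge $(u,v)$ is in $G_T$ exactly when $a(u)\le v\le b(u)$. Both $a$ and $b$ are nondecreasing.*

*(ii) $G_T$ has a $k$-edge path from $1$ to $n$ exactly when $\kappa_b\le k\le\kappa_a$. Given $a$ and $b$, such a path can be found in $O(n)$ time.*

*Proof.* (i) Every live $v>1$ is entered in $G_T$ from a live vertex, so Lemma 3.1 gives the first claim. Let $u<u'<n$ be live. If $a(u)>a(u')$, then $(u',a(u'))$ is nested in $(u,a(u))$. Hence $(u,a(u'))\in G_T$, a contradiction. Likewise $b(u)>b(u')$ would put $(u',b(u))$ in $G_T$.

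(ii) Put $b(n)=n$. Let $I_t$ be the set of live vertices reached from $1$ by exactly $t$ edges of $G_T$. We claim that, for $t\le\kappa_a$, it consists of all live vertices in $[a^t(1),b^t(1)]$. This is clear for $t=0$.

Assume it for some $t<\kappa_a$, and let $x$ and $y$ be the first and last vertices of $I_t\setminus\{n\}$. Then $a(x)=a^{t+1}(1)$ and $b(y)=b^{t+1}(1)$. (If $b^t(1)=n$, then $y$ is the last live vertex before $n$, so $b(y)=n$.) By (i), $I_{t+1}\subseteq[a(x),b(y)]$. Conversely, a live $v$ in this range is entered from some live $u$. If $x\le u\le y$, then $u\in I_t$. If $u<x$, then $v\le b(u)\le b(x)$, so $(x,v)\in G_T$. If $u>y$, then $v\ge a(u)\ge a(y)$, so $(y,v)\in G_T$. This proves the claim.

Since $I_{\kappa_a}=\{n\}$, all later sets are empty, and the criterion follows. To build the path, start at $v_k=n$. Scan downward from $v_t$ until a vertex $v_{t-1}\in I_{t-1}$ with $(v_{t-1},v_t)\in G_T$ appears. The scans take $O(n)$ time in all. ∎

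## 4 A Linear-Time Algorithm for the Bottleneck $k$-Edge Problem

Call $T$ *feasible* if $G_T$ has a $k$-edge path from $1$ to $n$. We seek the least feasible value $T^*$.

We simulate a parallel computation of $a$ and $b$ at an unknown threshold, following Megiddo [15], and allow some of its parts to lag, following Cole [8]. The finished parts make later feasibility tests cheaper. This last idea, with its dyadic blocks and compressed pointers, is Frederickson's [10, 11]. His candidate values come from a sorted matrix. Our array is not sorted, and even the set of live vertices depends on $T$, so we generate the candidates differently.

We treat the two *sides* $f=a$ and $f=b$ together. For live $u<v$, define

$$P(u,v)\iff\begin{cases}v\ge\sigma(u)\ \text{ or }\ c[u,v]\le T&\text{on side } a,\\ v>\sigma(u)\ \text{ and }\ c[u,v]>T&\text{on side } b.\end{cases}$$

Let $P(u,v)$ be false for $v\le u$. By Lemma 3.4, $P(u,v)$ says that $v\ge a(u)$ on side $a$, and that $v>b(u)$ on side $b$.

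Let $g(u)$ be the first live $v$ with $P(u,v)$, or $\infty$ if there is none. Then $g$ is nondecreasing, and $P(u,v)$ holds exactly when $v\ge g(u)$. For live $u<n$, the vertex $f(u)$ is $g(u)$ on side $a$, and is the last live vertex before $g(u)$ on side $b$. On both sides,

$$u<f(u)\le g(u),\qquad\text{and}\qquad g(u)\le f(f(u))\ \text{ if } f(u)<n. \tag{6}$$

A *question* is a comparison "is $x\le T$?", where $x$ is an entry of $C$. A *batch* is a set of questions posed together, before any of their answers is used.

For $0\le\ell\le L=\lceil\lg n\rceil$, the *blocks of level $\ell$* are the nonempty sets $\{1,\dots,n\}\cap(t2^\ell,(t+1)2^\ell]$ with $t$ an integer. There are $O(n/2^\ell)$ of them. The blocks form a binary tree, in which we store the minimum of $h$ over each block. This takes $O(n)$ time.

In a block of level $\ell\ge1$, the tree yields the last live vertex up to any given position in $O(\ell)$ time. Now take a property that is monotone along the live vertices of the block and can be tested in constant time. Binary search over positions finds the live vertices on either side of its change in $O(\ell^2)$ time. We call this a *block search*. It uses $T$ only through questions.

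**Lemma 4.1.** *For each side and each block of level $\ell\ge1$, with halves $B'$ and $B''$, there is a procedure, called a* task, *that reports $(u,f(u))$ for exactly the live $u\in B'$ with $g(u)\in B''$. It uses $T$ only through $O(\ell^2)$ batches of questions and does not depend on other tasks. For every fixed $T$, all tasks together take $O(n)$ time.*

*Proof.* Find the last live vertices $v'\in B'$ and $v''\in B''$, and stop if either does not exist. The vertices to be reported, the *sources*, are the live $u\in B'$ with $P(u,v')$ false and $P(u,v'')$ true. Since $g$ is nondecreasing, both conditions are monotone in $u$. So the sources form a run of consecutive live vertices. Block searches find its ends $u_1\le u_2$, or show that it is empty. Further block searches find $g(u_1)$, $g(u_2)$ and $f(u_1)$.

With one batch, list the $p$ live vertices of $[u_1,u_2]$ and the $q$ live vertices of $[g(u_1),g(u_2)]$. Find $g$ at the middle source by binary search in the second list. Split both lists there, keeping the answer in both parts of the second list, and recurse. Searches at the same recursion depth run side by side, so $O(\ell^2)$ batches suffice.

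At depth $i\le\lg p$ there are at most $2^i$ searches, over ranges of total size at most $q+2^i$. A search over $x$ items costs $O(\sqrt x)$, so by Cauchy–Schwarz this depth costs $O(2^i+\sqrt{2^iq})$. The sum over $i$ is $O(p+q)$. The values of $f$ are read off from $g$, the second list and $f(u_1)$.

Now fix $T$ and a side. The block searches cost $\sum_\ell O(\ell^2n/2^\ell)=O(n)$. A live $u$ with finite $g(u)$ is a source of exactly one task, that of the lowest block containing both $u$ and $g(u)$. Hence the intervals $[u_1,u_2]$ of different tasks are disjoint. Since $g$ is nondecreasing, the intervals $[g(u_1),g(u_2)]$ overlap only at endpoints. There are $O(n)$ tasks, so all these intervals have total size $O(n)$. ∎

In particular, $a$ and $b$ can be computed in $O(n)$ time for any known $T$. A live $u<n$ that is not reported has $g(u)=\infty$, and so $f(u)=n$.

We store the reported pairs as *pointers* $u\to f(u)$, separately for each side. The operation $\mathrm{Jump}(u)$ returns the vertex reached from $u$ by following pointers as far as possible, together with the number of pointers followed. We need a set-union bound for few queries, in the spirit of Tarjan and van Leeuwen [17].

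**Lemma 4.2.** *Suppose forward pointers are added over time, at most one leaving each vertex. Suppose that at the $i$-th call of $\mathrm{Jump}$ every pointer lies within a block of level $\ell_i\ge1$. Then all calls together take $O(n+\sum_i\ell_i)$ time.*

*Proof.* Maintain a partition of the vertices, initially into singletons. Each set has a *top*, which all its members reach by pointers. Represent each set by a tree built with union by size, and store the top at the root. Give each node an integer offset, so that the offsets from a node up to and including the root sum to its pointer distance from the top. Finding the set $S$ of a vertex, together with this distance, costs $O(1+\lg|S|)$.

A call finds the set of $u$. While the top of the current set has a pointer, it finds the set of that pointer's head. Let $S_1,\dots,S_r$ be the sets visited. They are distinct, because their tops increase. We now know the answer, and also the distance from each top to the last one. Add these distances to the respective root offsets, and unite the sets into one set $S$. Each union takes constant time: the offset of the surviving root is subtracted from that of the other root.

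The call costs $O(\sum_t(1+\lg|S_t|))$. Use as potential the sum of $1+\lg|X|$ over all sets $X$, which is initially $n$. The call lowers it by $\sum_t(1+\lg|S_t|)-(1+\lg|S|)$. Since $S$ lies in one block of level $\ell_i$, the amortized cost is $O(\ell_i)$. ∎

**Theorem 4.3.** *For bottleneck Monge costs with located minima, the $k$-edge problem can be solved in $O(n)$ time, for every $k$. For strict bottleneck Monge costs the same bound holds without the minima being given.*

*Proof.* The second statement follows from the first by Lemma 2.2.

*The search.* Maintain bounds $lo<T^*\le hi$, initially $-\infty$ and $+\infty$. To *test* a value strictly between them is to decide whether it is feasible, and to move $hi$ or $lo$ to it accordingly. The question "is $x\le T$?" is *settled*, with answer yes, if $x\le lo$. It is settled with answer no if $x\ge hi$. This answer is correct for every $T\in[lo,hi)$, and stays so as the interval shrinks.

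Let $D_\ell=O(\ell^2)$ bound the number of batches of any task of level at most $\ell$. The algorithm has stages $\ell=1,\dots,L$. Stage $\ell$ starts the tasks of level $\ell$ on both sides and runs each up to its first batch. It then performs $D_\ell$ *rounds* of the following form.

1. Collect the unanswered questions of all started tasks, and answer those that are settled.
2. Repeat $2\ell$ times, or until no question is left: test the median of the values in the unanswered questions, and answer those that become settled. In stage $L$, always continue until none is left.
3. Run each task whose batch is now fully answered up to its next batch or to its end. A task that ends installs its pointers.

A finished task has run exactly as it would for any $T\in[lo,hi)$. Its pointers are therefore correct for every value tested later.

*Time outside the tests.* Let $T^\circ$ be the largest entry below $T^*$, or $-\infty$ if there is none. Then $T^\circ\in[lo,hi)$ at all times, so every task follows its run for $T^\circ$. By Lemma 4.1, the tasks take $O(n)$ time and pose $O(n)$ questions in all.

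Each test at least halves the number of unanswered questions. A round that starts with $N$ of them thus spends $O(N)$ time on selection [4] and leaves at most $N/4^\ell$. As it answers at least $3N/4$ questions, all rounds together take $O(n)$ time outside the tests. Each round of stage $\ell$ makes $O(\ell)$ tests. This includes stage $L$, because $N=O(n)$. So stage $\ell$ makes $O(\ell^3)$ tests.

*Unfinished tasks.* A round of stage $\ell$ fails to advance only $O(n/4^\ell)$ of the running tasks. A task of level at most $\ell$ that is unfinished after the stage failed to advance in one of its $D_\ell$ rounds. Hence there are $O(\ell^2n/4^\ell)$ such tasks. Call a block of level $\ell$ *bad* if it contains the block of one of them. The bad blocks of level $\ell$ contain $O(\ell^2n/2^\ell)$ vertices in all.

*The tests.* Stage 1 makes $O(1)$ tests. Each is done from scratch in $O(n)$ time by Lemmas 4.1 and 3.4.

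Consider a test of $T$ in stage $\ell\ge2$. If $h(1)>T$, then $T$ is infeasible. Otherwise, by Lemma 3.4, it suffices to count on each side the steps of the orbit $1=u_0<u_1<\dots<u_\kappa=n$ of $f$. We alternate between calling $\mathrm{Jump}$ and making one *direct step* from the vertex $u$ at which the pointers end.

A direct step examines the blocks of level $\ell-1$ in order, beginning with that of $u$. In each block that has a live vertex, it finds the last one, $v$, and evaluates $P(u,v)$. The first block in which this is true contains $g(u)$, and a block search finds it. The live vertex before $g(u)$ is either found by the same search or is the last one seen in an earlier block. If no block succeeds, then $g(u)=\infty$ and $f(u)=n$. Thus we obtain $f(u)$ in $O(\ell^2)$ time, plus $O(\ell)$ for each block boundary between $u$ and $\min\{g(u),n\}$.

By (6), $\min\{g(u_t),n\}\le u_{t+2}$, where $u_{\kappa+1}=n$. So each boundary is crossed by at most two direct steps, and the crossings cost $O(\ell n/2^\ell)$.

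If $u$ and $g(u)$ lie in the same block of level $\ell-1$ and that block is not bad, then $u$ has a pointer. Every direct step therefore starts in a bad block, or crosses a boundary, or has $g(u)=\infty$ and is the last step. It follows that there are $O(\ell^2n/2^\ell)$ direct steps and calls of $\mathrm{Jump}$.

All pointers lie within blocks of level $\ell$. By Lemma 4.2, the test has amortized cost $O(\ell^4n/2^\ell)$, and all tests together cost

$$O(n)+\sum_{\ell\ge2}O(\ell^3)\cdot O(\ell^4n/2^\ell)=O(n).$$

*The result.* In stage $L$ every running task advances in every round, so all tasks finish. Their reports are the same for all $T\in[lo,hi)$. The reports on side $a$ name all live vertices other than $n$, and the reports on both sides determine $a$ and $b$. By Lemma 3.4, feasibility is constant on $[lo,hi)$. Since $lo$ is infeasible, $T^*=hi$. Finally, compute $a$ and $b$ for $T^*$ and build the path by Lemma 3.4. ∎

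For strict bottleneck Monge costs and $2\le k\le n-2$, the bound is optimal. Arrays with constant rows have this property, and they already encode selection among $n-2$ numbers.

## 5 Algorithms for Semistrict Semigroups

We use the following result of Chi and Lian [6, Theorem 1.2]. For real costs on $m$ vertices that satisfy (1) under addition, a shortest $k$-edge path can be found deterministically in $O(m\lg(1+\min\{k,m-k\}))$ time.

Their algorithm only adds, subtracts and compares costs. It relies on matrix searching and a heap, and each charge that it puts on the edges is a difference of two path costs [6, Section 3]. The $O(m)$-time algorithm for the unrestricted problem [14] also uses only these operations. A standard argument carries such algorithms over to ordered groups.

**Lemma 5.1.** *Both algorithms remain correct, with the same number of operations, for algebraic Monge costs in any totally ordered abelian group.*

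*Proof.* Take finitely many integer linear forms in the costs. Any pattern of signs that they have in the group also occurs for some rational costs. Otherwise Motzkin's transposition theorem would give an identity. In it, a nontrivial nonnegative integer combination of the nonzero forms, each oriented to be positive, would equal an integer combination of the vanishing forms. This is impossible in an ordered group.

Let $N$ be the algorithm's worst-case number of steps on real inputs of the given size. Apply the observation to the inequalities (1), to all differences of path costs, and to the comparisons made in the first $N$ steps on the group input. We get a real Monge input with the same optimal paths, on which the algorithm makes the same steps. ∎

Fix a grading $\lambda$ of $H$. Let $t_a\ge1$ bound the time for a composition. Let $t_c$ bound the time to compare two elements of $H$ or to compare their grades.

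**Theorem 5.2.** *Let $H$ be semistrict, and let $C$ be algebraic Monge over $H$ with located minima. The $k$-edge problem can be solved in*

$$O\big((t_a+t_c)\,n\lg(1+\min\{k,n-k\})\big)$$

*time, and in $O(t_c\,n)$ time if every grade consists of one element. The unrestricted problem can be solved in $O((t_a+t_c)n)$ time. If $H$ is strictly compatible, neither located minima nor comparisons of grades are needed.*

*Proof.* By (G1) and (G2), the array $\{\lambda(c[i,j])\}$ is bottleneck Monge, and the given positions locate its minima. Theorem 4.3 yields its optimal value $T$ and an optimal $k$-edge path. Let $e$ be the cost of an edge of grade $T$ on this path, and let $F=\lambda^{-1}(T)$. Below, $G_T$, $a$ and $b$ refer to the array of grades.

The grade of a path's cost is the largest grade of its edges. Hence every $k$-edge path from $1$ to $n$ in $G_T$ has its cost in $F$, and every other $k$-edge path from $1$ to $n$ is more expensive. If $F$ has one element, we are done. In general it remains to optimize within $G_T$. We do so by moving to a group and filling in the missing edges.

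*The group.* By (G3), $F$ embeds in its ordered group of differences $\Gamma$. The elements of $\Gamma$ are formal differences $x-y$ with $x,y\in F$, where $x-y\le x'-y'$ means $x*y'\preceq x'*y$. Each operation in $\Gamma$ takes $O(t_a+t_c)$ time.

If $\lambda(x)\le T$, then $x*e\in F$, and we put $\varphi(x)=(x*e)-e$. The map $\varphi$ is nondecreasing and agrees with the embedding on $F$. It satisfies $\varphi(x*y)=\varphi(x)+\varphi(y)$, because $(x*e)*(y*e)=(x*y*e)*e$.

*The missing edges.* Compute $a$ and $b$, and renumber the live vertices as $1,\dots,m$. For $i<j$ define the penalty

$$p[i,j]=(m-i)\max\{0,\,j-b(i)\}+i\max\{0,\,a(i)-j\}.$$

By Lemma 3.4 it is zero on the edges of $G_T$ and positive elsewhere. In the lexicographically ordered group $\mathbb Z\times\Gamma$, put

$$w[i,j]=\begin{cases}(0,\varphi(c[i,j]))&\text{if } p[i,j]=0,\\ (p[i,j],0)&\text{otherwise.}\end{cases}$$

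We claim that $w$ is Monge. Fix $i<i'<j<j'$. For a row $u$, let $x_u$ count the integers in $(j,j']$ above $b(u)$, and let $y_u$ count the integers in $[j,j')$ below $a(u)$. Since $a$ and $b$ are nondecreasing, $x_i\ge x_{i'}$ and $y_{i'}\ge y_i$. Moreover,

$$p[i,j']+p[i',j]-p[i,j]-p[i',j']=\big((m-i)x_i-(m-i')x_{i'}\big)+\big(i'y_{i'}-i\,y_i\big).$$

Both terms on the right are nonnegative. The first is positive if $j'>b(i)$, and the second is positive if $j<a(i')$. In these cases the first coordinate gives the Monge inequality for $w$. Otherwise

$$a(i)\le a(i')\le j<j'\le b(i)\le b(i').$$

All four edges then lie in $G_T$, and the inequality follows by applying $\varphi$ to (1).

Now apply Lemma 5.1 to $w$, evaluating entries on demand. A $k$-edge path without penalty exists, so the path returned lies in $G_T$. Any such path has weight $(0,x)$, where $x\in F$ is its original cost. The path returned is therefore optimal for $C$, and $k<m\le n$ gives the time bound.

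For the unrestricted problem, take $T$ from Theorem 3.3 and argue in the same way. If $H$ is strictly compatible, use the constant grading and Lemma 2.2. ∎

## 6 Two Lower Bounds

An ordered commutative monoid is *naturally ordered* if its identity $0$ is its least element and $x\prec y$ implies $y=x*z$ for some $z$. Examples are the nonnegative reals under $+$ or $\max$, and the interval $[0,1]$ under $\min\{x+y,1\}$. The last is not semistrict.

**Theorem 6.1.** *In each of the following settings, an algorithm that solves the $3$-edge problem, or the unrestricted problem, with probability at least $2/3$ must read $\Omega(n^2)$ entries in the worst case:*

*(i) bottleneck Monge costs in $\{0,1\}$, without located minima;*

*(ii) algebraic Monge costs with located minima, over any naturally ordered monoid that is not semistrict.*

*Proof.* Let $R=\{3,\dots,\lfloor n/2\rfloor\}$ and $S=\{\lfloor n/2\rfloor+1,\dots,n-2\}$. Call the edges from $1$ to $R$ and from $S$ to $n$ *terminal*, and give them cost $0$. Choose a *hidden* edge $(u,v)\in R\times S$ uniformly at random.

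In each setting we arrange that $1,u,v,n$ is the only optimal path, and that the input is a fixed instance altered only in the entry $c[u,v]$. An algorithm that reads $N$ entries then succeeds with probability at most $(N+1)/(|R||S|)$, which proves the theorem.

(i) Give the hidden edge cost $0$ and all remaining edges cost $1$. For $i<i'<j<j'$, the edges $(i,j')$ and $(i',j)$ never both have cost $0$. So the right side of (1) is $1$, and (1) holds. The only path of cost $0$ is $1,u,v,n$.

(ii) Take $z\preceq x\prec y$ with $z*x=z*y$. Both $x$ and $y$ have the form $z*z'$, so $x*x=x*y=y*y$. Give cost $x$ to the hidden edge, to the edges from $2$ to $S$, and to the edges from $R$ to $n-1$. Give all remaining edges cost $y$.

To check (1), let $i<i'<j<j'$. The edge $(i',j)$ is not terminal. If $(i,j')$ is not terminal either, the right side is at least $x*x=y*y$, and (1) holds. If $i=1$ and $j'\in R$, then $j\in R$ and both sides equal $y$. The case $i\in S$, $j'=n$ is symmetric.

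Every row in $R$ has a minimum in column $n-1$, and every column in $S$ has a minimum in row $2$. No other row or column can contain the hidden edge. So the minima can be located independently of $(u,v)$.

The path $1,u,v,n$ costs $x$. Since $(1,2)$ and $(n-1,n)$ cost $y$, every other path from $1$ to $n$ contains an edge of cost $y$, and so costs at least $y$. ∎

Comparing the grades of known entries reads nothing new. So if only reads are counted, Theorems 5.2 and 6.1 divide the naturally ordered monoids exactly. With located minima, $O(n\lg n)$ reads suffice for every $k$ when (2) holds. When it fails, $\Omega(n^2)$ are needed already for $k=3$.

## 7 Paragraphs with a Prescribed Number of Lines

A bottleneck version of Hirschberg and Larmore's paragraph problem [12] is solved in [3] in linear time, for strictly bitonic line costs and a free number of lines. We can now prescribe the number of lines within the same bound.

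Let $x_1<\dots<x_n$ be the possible break positions, including both ends of the text. A line of length $x$ has badness $\psi(x)$, computable in constant time. We assume that $\psi$ is nonincreasing up to a given ideal length $W$ and nondecreasing from $W$ on. It may have flat parts and infinite values. Ending a line at $x_j$ has an arbitrary badness $\pi(j)$ of its own, for instance because it requires a hyphen.

**Corollary 7.1.** *Under these assumptions, a paragraph of exactly $k$ lines that minimizes the largest badness of any line or break can be found in $O(n)$ time.*

*Proof.* Let $c_0[i,j]=\psi(x_j-x_i)$. For $i\le i'<j\le j'$, both $x_j-x_i$ and $x_{j'}-x_{i'}$ lie between $x_j-x_{i'}$ and $x_{j'}-x_i$. Hence $c_0$ is bottleneck Monge. Row $i$ has a minimum at one of the positions next to $x_i+W$, and column $j$ has one next to $x_j-W$. Two merges locate all these minima.

The cost array of the problem is $c[i,j]=\max\{c_0[i,j],\pi(j)\}$, which is also bottleneck Monge. The positions of the column minima of $c_0$ serve for $c$. The row minima of $c$ are found by Lemma 3.2, applied to the reversal of $c_0$ with $d(i)=\pi(n+1-i)$. Theorem 4.3 now applies. ∎
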